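\documentclass[number,preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[margin=4cm]{geometry}

\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\begin{frontmatter}

\title{A Simple Proof of the Instability Theorem for High Dimensional Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n(d)$ points be drawn independently from a density on $[0,1]^d$ whose supremum is sub-exponential in $d$. A query is $\epsilon$-unstable if its farthest data point is at most $1+\epsilon$ times as far away as its nearest. Giannella proved that: (i) if $n(d)$ is sub-exponential, every query is $\epsilon$-unstable with probability tending to one; (ii) if $n(d)>[4(1+\epsilon)]^d$, this probability stays away from one on a large set of queries. We give a short proof from first principles. The main step is a count: among any distinct points of a $d$-dimensional normed space, at most $(3+2\epsilon)^d$ are $\epsilon$-unstable with respect to the others. This replaces all of the stochastic geometry in the original argument, and it shows that the probability in (ii) tends to zero.
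\end{abstract}

\end{frontmatter}

\section{Introduction}

A nearest neighbor is informative only when it is noticeably nearer than the rest of the data, and in high dimensions it often is not. Beyer {\em et al.} \cite{BGRS} formalized this aspect of the ``curse of dimensionality'' under the name {\em instability}. Giannella \cite{G} showed that, for a broad class of densities on the unit cube, instability is governed by the size of the dataset: it occurs for sub-exponentially many points and fails for sufficiently large exponential sizes. We give a simpler proof of that theorem. Sub-section \ref{sec:contributions} states the result, and sub-section \ref{sec:related} compares the proof with earlier ones.

\subsection{Notations and Definitions}

Fix $p>0$ and measure distance by $\|x\|_p=(\sum_{j=1}^d|x_j|^p)^{1/p}$. For $\epsilon>0$, a point $q$ is {\em $\epsilon$-unstable} with respect to $y_1,\ldots,y_n$ if
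\[
\max_{i}\|y_i-q\|_p\le(1+\epsilon)\min_{i}\|y_i-q\|_p .
\]
The dataset consists of $n=n(d)\ge1$ independent random vectors $Y_1,\ldots,Y_n$ in $\mathbb{R}^d$, each with density $f_d$. We write $P_d(q,\epsilon)$ for the probability that $q$ is $\epsilon$-unstable with respect to the dataset. It is non-decreasing in $\epsilon$.

A positive function $g$ is {\em sub-exponential} if $(\log g(d))/d\to0$. Following \cite{G}, a sequence of sets $\mathcal{Q}^d\subseteq[0,1]^d$ is {\em large} if $\omega^d/\Vol(\mathcal{Q}^d)\to0$ for every $0\le\omega<1$, where $\Vol$ is Lebesgue measure.

\subsection{Our Contributions}
\label{sec:contributions}

We prove the main theorem of \cite{G} in the following form.

\medskip
\noindent{\bf Theorem.} {\em Suppose that $f_d$ vanishes outside $[0,1]^d$ and that $f_d\le\beta(d)$, with $\beta$ sub-exponential.
\begin{enumerate}
\item[(i)] Let $p>0$. If $n(d)$ is sub-exponential, then for every $\epsilon>0$ we have $P_d(q,\epsilon)\to1$ as $d\to\infty$, uniformly in $q\in[0,1]^d$.
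\item[(ii)] Let $p\ge1$. There are sets $\mathcal{Q}^d\subseteq[0,1]^d$ with $\Vol(\mathcal{Q}^d)\ge1/(2\beta(d))$ such that
\[
P_d(q,\epsilon)\le2(3/4)^d
\]
for all $q\in\mathcal{Q}^d$ and all $\epsilon>0$ satisfying $n(d)>[4(1+\epsilon)]^d$.
\end{enumerate}}

The sets $\mathcal{Q}^d$ do not depend on $\epsilon$, and they are large because $\omega^d\beta(d)\to0$ for $0\le\omega<1$. In the terminology of \cite{G}, part (i) says that instability is admitted, and part (ii) implies that it strongly fails to be admitted. The bound obtained there on the limiting probability in (ii) is any constant $\zeta\in(99/100,1)$; here the limit is zero.

Sections \ref{sec:i} and \ref{sec:ii} contain the whole proof. They use only the union bound, Markov's inequality, and the fact that scaling by $r$ multiplies volume by $r^d$. The appendix is not needed for the theorem. It shows that $\epsilon$ must be tied to $n(d)$ in (ii), and that for fixed $\epsilon$ the large set of queries can be extended to one whose volume tends to one.

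\subsection{Related Work}
\label{sec:related}

Beyer {\em et al.} \cite{BGRS} proved instability for datasets of constant size when the relative variance of the distance tends to zero. Durrant and Kab\'an \cite{DK} proved a converse, and Lakshman {\em et al.} \cite{LMSC} extended this criterion to other retrieval models. Pestov \cite{P} used concentration of measure to treat sub-exponential sizes for most queries. Biau and Mason \cite{BM} and Tyukin {\em et al.} \cite{TGMG} studied the concentration of $\|\cdot\|_p$ in detail.

The closest work is Giannella's \cite{G}, which contains the only earlier proof of the theorem that we know.\footnote{That paper also has preliminary results on Gaussian data. They are separate from its main theorem and are not treated here.} For (i), he compares $f_d$ with the uniform density and applies Hoeffding's inequality \cite{H} to place each distance near a common value. For (ii), he draws the query from $f_d$ and estimates its expected nearest and farthest distances separately. This takes two theorems of Liiti\"ainen {\em et al.} \cite{LLC}, the volume of the unit $p$-ball, and Stirling's formula. A further argument turns the gap between the expectations into a probability, and then into a volume.

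We keep two of his ideas: the comparison with the uniform density, and the query drawn from $f_d$. His proof of (i) was already short, and our gain there is modest. Comparing data points in pairs removes the common value and leaves a single tail, which the exponential moment method of Bernstein and Chernoff bounds directly. The main simplification is in (ii), where no expected distance and no ball volume is computed.

Packing disjoint balls is a classical technique. Combined with the symmetry of an i.i.d.\ sample, it is a standard way to bound the mean nearest neighbor distance; see Biau and Devroye \cite[Chapter 2]{BD}, and Gottlieb and Kontorovich \cite{GK} for a deterministic version. Our count is a variant of that argument. The step we have not seen elsewhere is to pack only the unstable points, which controls the farthest-to-nearest ratio without an estimate of either distance.

\section{Instability Results}
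\label{sec:i}

We prove (i). Fix $\epsilon>0$ and $q\in[0,1]^d$, and put
\[
\theta=(1+\epsilon)^{-p},\qquad t=(1-\theta)4^{-p-1}.
\]
Both numbers lie in $(0,1)$. Let $U$ and $V$ be independent and uniform on $[0,1]^d$. The variables
\[
W_j=\theta|U_j-q_j|^p-|V_j-q_j|^p,\qquad j=1,\ldots,d,
\]
are independent and lie in $[-1,1]$. Since $|U_j-q_j|\ge1/4$ with probability at least $1/2$,
\[
E[W_j]=-(1-\theta)E\left[|U_j-q_j|^p\right]\le-2t .
\]
The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, now gives $E[e^{tW_j}]\le1-t^2$.

If $q$ is not $\epsilon$-unstable, then $\theta\|Y_i-q\|_p^p>\|Y_k-q\|_p^p$ for some $i\ne k$. The density of the pair $(Y_i,Y_k)$ is at most $\beta(d)^2$ times that of $(U,V)$. By the union bound, and Markov's inequality applied to $\exp(t\sum_jW_j)$,
\[
1-P_d(q,\epsilon)\le n(d)^2\beta(d)^2\Pr\Big[\sum_{j=1}^dW_j>0\Big]\le n(d)^2\beta(d)^2(1-t^2)^d .
\]
The right side does not depend on $q$, and it tends to zero because $n$ and $\beta$ are sub-exponential. \hfill$\Box$

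\section{Dataset Size Assumption}
\label{sec:ii}

We prove (ii). Here $p\ge1$, so $\|\cdot\|_p$ is a norm.

\medskip
\noindent{\bf Lemma.} {\em Among distinct points $y_0,\ldots,y_n\in\mathbb{R}^d$, at most $(3+2\epsilon)^d$ are $\epsilon$-unstable with respect to the other $n$ points.}

\medskip
\noindent{\em Proof.} Suppose there are $N\ge1$ unstable points. Among them choose $y$ whose distance $r>0$ to its nearest neighbor in the whole set is least. Any two unstable points are then at least $r$ apart, so the open balls of radius $r/2$ around them are disjoint. Since $y$ is unstable, every point is within $(1+\epsilon)r$ of $y$. The $N$ balls therefore lie in the ball of radius $(1+\epsilon)r+r/2=(3+2\epsilon)r/2$ around $y$. Comparing volumes gives $N\le(3+2\epsilon)^d$. \hfill$\Box$

\medskip
Draw one more point $Y_0$ from $f_d$, independently of the dataset. The points $Y_0,\ldots,Y_n$ are almost surely distinct. By symmetry, each has the same probability of being $\epsilon$-unstable with respect to the others, namely $E[P_d(Y_0,\epsilon)]$. These $n+1$ probabilities add up to the expected number of unstable points. Hence, for every $\epsilon>0$,
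\begin{equation}
\label{eq:mean}
E[P_d(Y_0,\epsilon)]\le\frac{(3+2\epsilon)^d}{n+1}.
\end{equation}

If $n\le4^d$, then no $\epsilon$ meets the condition in (ii), and we take $\mathcal{Q}^d=[0,1]^d$ (note that $\beta(d)\ge1$). Otherwise define $\epsilon_d>0$ by $n=[4(1+\epsilon_d)]^d$, and let
\[
\mathcal{Q}^d=\{q\in[0,1]^d:P_d(q,\epsilon_d)\le2(3/4)^d\}.
\]
At $\epsilon=\epsilon_d$ the right side of (\ref{eq:mean}) is at most $(3/4)^d$. Markov's inequality and $f_d\le\beta(d)$ give
\begin{equation}
\label{eq:vol}
1/2\le\Pr[Y_0\in\mathcal{Q}^d]\le\beta(d)\Vol(\mathcal{Q}^d).
\end{equation}
Finally, $n>[4(1+\epsilon)]^d$ means that $\epsilon<\epsilon_d$. For such $\epsilon$ and every $q\in\mathcal{Q}^d$, we get $P_d(q,\epsilon)\le P_d(q,\epsilon_d)\le2(3/4)^d$. This completes the proof of the theorem. \hfill$\Box$

\medskip
Inequality (\ref{eq:mean}) holds for every norm and every density on $\mathbb{R}^d$. The hypotheses on $f_d$ enter only in (\ref{eq:vol}).

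\appendix

\section{Two Complements to Part (ii)}

Keep the hypotheses of the theorem, with $p\ge1$. We have $\|x\|_1\le d^{1-1/p}\|x\|_p$, and the $1$-norm ball of radius $cd$ has volume $(2cd)^d/d!\le(2ec)^d$. So for every $q$ and every $c>0$,
\begin{equation}
\label{eq:ball}
\Pr\left[\|Y_1-q\|_p\le c\,d^{1/p}\right]\le\beta(d)(2ec)^d .
\end{equation}

First we show that $\epsilon$ must be tied to $n(d)$. Distances in the cube are at most $d^{1/p}$. If $q\in[0,1]^d$ is not $\epsilon$-unstable, some data point is therefore within $d^{1/p}/(1+\epsilon)$ of it. By (\ref{eq:ball}),
\[
1-P_d(q,\epsilon)\le n(d)\beta(d)\left(\frac{2e}{1+\epsilon}\right)^d .
\]
This tends to zero when $n(d)\le C^d$ and $1+\epsilon>2eC$. Thus the quantifier over $\epsilon$ in part (ii) of \cite{G} has to be read together with the hypothesis on $n(d)$, as it is in our statement.

Next, fix $\epsilon>0$ with $n(d)>[4(1+\epsilon)]^d$ for large $d$. We show that {\em $P_d(q,\epsilon)\to0$ uniformly over all $q\in[0,1]^d$ outside a set of exponentially small volume}. This goes beyond the largeness proved in \cite{G}. We use the standard enlargement argument from concentration of measure, through McDiarmid's inequality \cite{M}: if $U$ has $d$ independent coordinates, and changing one coordinate changes a measurable function $F$ by at most $1$, then
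\[
\Pr\left[|F(U)-E[F(U)]|\ge s\right]\le2e^{-2s^2/d}\qquad(s\ge0).
\]

Let $d$ be large, and put $G=\{g\in[0,1]^d:P_d(g,3\epsilon/2)\le2(3/4)^d\}$. With $3\epsilon/2$ in place of $\epsilon$, the right side of (\ref{eq:mean}) is $(3+3\epsilon)^d/(n+1)\le(3/4)^d$. As in (\ref{eq:vol}), $\Vol(G)\ge1/(2\beta(d))$. Choose $\eta\in(0,1)$, depending only on $\epsilon$, with $1+\epsilon+\eta\le(1+3\epsilon/2)(1-\eta)$. Put
\[
\rho=\frac{\eta}{6(1+\epsilon)},\qquad F(q)=\inf_{g\in G}\|q-g\|_p^p\quad(q\in[0,1]^d).
\]
McDiarmid's inequality applies to $F$, with $U$ uniform on the cube. Since $F=0$ on $G$, taking $s=E[F(U)]$ gives $1/(2\beta(d))\le2\exp(-2E[F(U)]^2/d)$, so $E[F(U)]=o(d)$. Taking $s=\rho^pd/2$ then gives, for large $d$,
\[
\Vol\{q\in[0,1]^d:F(q)\ge\rho^pd\}\le2\exp(-\rho^{2p}d/2).
\]

Fix $q$ in the cube outside this set, and choose $g\in G$ with $\|q-g\|_p<\rho d^{1/p}$. Suppose that $q$ is $\epsilon$-unstable and that $\|Y_1-q\|_p>d^{1/p}/6$. Then $m=\min_i\|Y_i-q\|_p$ exceeds $d^{1/p}/(6(1+\epsilon))$, so $\|q-g\|_p<\eta m$. All distances from $g$ to the dataset lie between $(1-\eta)m$ and $(1+\epsilon+\eta)m$, which makes $g$ $(3\epsilon/2)$-unstable. By the definition of $G$, and (\ref{eq:ball}) with $c=1/6$,
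\[
P_d(q,\epsilon)\le2(3/4)^d+\beta(d)(e/3)^d .
\]
The right side does not depend on $q$ and tends to zero. \hfill$\Box$

\end{document}
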